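# A Sum Rule for Dynamic Mode Decomposition with Control: Counting the Truncation Orders That Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mode decomposition with control (DMDc) can return an unstable model of a stable linear system, even from exact data. We prove a sum rule that limits how often this happens as the truncation is varied. Consider one noise-free trajectory, started from rest, of a linear system that is stable or is run under a stabilizing state feedback. Let its $q$ probing inputs be persistently exciting with condition number $\kappa$, and let the first SVD retain at least $q$ more directions than the second. Consider the orders whose first neglected singular value exceeds a floor that decays exponentially with the depth of excitation. All but $O(q^2\log 5\kappa)$ of them give a model that is uniformly stable under the same feedback and whose $H_2$ error is within a factor $O(\sqrt\kappa)$ of the best possible at that order. The constants depend only on matrix norms and a resolvent bound, and not on the state dimension, model order or sample size. Once the error bound is small, the linear-quadratic regulator of the model stabilizes the full system. An explicit family shows that the count is sharp in $q$ and $\kappa$.

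## 1. Introduction

Dynamic mode decomposition (Schmid, 2010) and its version with control (Proctor et al., 2016) compress a recorded trajectory into a small linear model. DMDc needs only two truncated singular value decompositions (SVDs) and accepts whatever input was applied. Balanced truncation (Moore, 1981) needs the system matrices, but it preserves stability and has an a priori error bound (Al-Saggaf and Franklin, 1987). It is natural to ask how much of this guarantee survives in DMDc.

Lu, Shin and Zavala (2020) bounded the prediction error of DMDc. Their bound presupposes that the reduced model is stable, and it contains the transient growth constant of that model. They expect stability once the sample is large, and they leave tighter bounds and the effect of the input open.

Stability is the main difficulty, because orthogonal projection can destabilize a nonnormal matrix. Embree (2019) bounds the number of unstable eigenvalues of a single projected model. Building on Duintjer Tebbens and Meurant (2012), he also shows that Krylov projection can be unstable at every reduced order. Projection onto dominant eigenvectors of the exact Gramian inherits a Lyapunov inequality (Pernebo and Silverman, 1982; Redmann and Pontes Duff, 2021), but snapshots from a general input do not satisfy that inequality. Similarly, least-squares input-output fits are stable for white inputs (Mullis and Roberts, 1976) and can be unstable for colored ones (Söderström and Stoica, 1981).

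More recent work certifies a given model after it has been computed (Drmač et al., 2018; Conradie et al., 2026; Haseli et al., 2026). Wu (2026) characterizes when the input matrix is identifiable, and Werner and Peherstorfer (2022) study stabilization from few samples when the dynamics have low intrinsic dimension. We know of no a priori stability and accuracy guarantee for unmodified, truncated DMDc with a nonnormal system and a general exciting input.

Such a guarantee cannot hold at every order, so we study all orders together. We show that truncation obeys a dissipation inequality up to a defect. The integral of this defect over all truncation tolerances is bounded by one log-determinant, which mainly measures how well the current state predicts the current input. Persistent excitation bounds this quantity independently of the dimension. For noise-free experiments from rest on a stable or stabilized system, only boundedly many of the orders resolved by the experiment can therefore fail. The others are uniformly stable and quasi-optimal. No randomness, spectral gap or normality is needed.

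Section 2 fixes notation. Section 3 proves the sum rule and its consequences for prediction and control. Section 4 gives two exact examples that show the limits of these results, and Section 5 concludes.

## 2. DMD with Control (DMDc)

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^q. \tag{1}$$
From one trajectory we form
$$X=[x_1\cdots x_{m-1}],\quad Y=[x_2\cdots x_m],\quad \Upsilon=[u_1\cdots u_{m-1}],\quad \Omega=\begin{bmatrix}X\\ \Upsilon\end{bmatrix},$$
so that $Y=\Theta\Omega$ with $\Theta=[A\ B]$. Unmarked norms are Euclidean or spectral, and singular values $\sigma_j(\cdot)$ are in decreasing order.

Fix SVDs of $\Omega$ and $Y$. Let $\hat U_s\hat\Sigma_s\hat V_s^T$ be the rank-$s$ truncation of $\Omega$, where any $s$ above the rank is read as the rank. Let $U_r$ hold the first $r$ left singular vectors of $Y$. DMDc computes
$$\hat\Theta=[\hat A\ \hat B]=Y\hat V_s\hat\Sigma_s^{-1}\hat U_s^T,\qquad \tilde A=U_r^T\hat AU_r,\qquad \tilde B=U_r^T\hat B,$$
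and predicts with
$$\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k,\qquad \hat x_k=U_r\tilde x_k. \tag{2}$$
The DMD modes are the vectors $U_rw$ with $w$ an eigenvector of $\tilde A$. We write $\hat\Pi_s=\hat U_s\hat U_s^T$ and $\Pi_r=U_rU_r^T$. For data from (1), $\hat\Theta=\Theta\hat\Pi_s$ (Lu et al., 2020).

To include closed-loop experiments, fix $K\in\mathbb R^{q\times n}$ and write $u_k=Kx_k+d_k$. We call $d$ the probing signal. Set
$$E=\begin{bmatrix}I\\K\end{bmatrix},\qquad A_K=A+BK,\qquad \tilde A_K=\tilde A+\tilde BKU_r,\qquad a=\|E\|\max(1,\|\Theta\|).$$
The model is run with the input $K\hat x_k+d_k$, and its error is $e_k=x_k-\hat x_k$. The transfer functions from $d$ to $x$ and to $\hat x$ are
$$G(z)=(zI-A_K)^{-1}B,\qquad \tilde G(z)=U_r(zI-\tilde A_K)^{-1}\tilde B.$$
The computation of $\tilde A$ and $\tilde B$ does not use $K$. The choice $K=0$ gives the open-loop setting of Lu et al. (2020).

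## 3. Stability and Predictive Accuracy of DMDc

### 3.1 Preliminaries

Let $D=[d_1\cdots d_{m-1}]$ and define
$$H=XX^T+x_mx_m^T,\qquad Z=X(I-D^\dagger D)X^T,$$
$$\mathcal I(\gamma)=\log\det(H+\gamma I)-\log\det(Z+\gamma I),\qquad\gamma>0. \tag{3}$$
We have $Z\preceq H$ and $YY^T\preceq H$. The function $\mathcal I$ is continuous and nonincreasing, and it tends to $0$ at infinity.

Suppose that $DD^T$ is invertible, and put $\Sigma(\gamma)=DD^T-DX^T(XX^T+\gamma I)^{-1}XD^T$. Evaluating the determinant of $\begin{bmatrix}XX^T+\gamma I&XD^T\\DX^T&DD^T\end{bmatrix}$ by each of its two Schur complements gives
$$\mathcal I(\gamma)=\log\frac{\det DD^T}{\det\Sigma(\gamma)}+\log\big(1+x_m^T(XX^T+\gamma I)^{-1}x_m\big). \tag{4}$$
The first term measures how much of $d_k$ is explained by ridge regression on $x_k$. The second is an end effect of the finite record. A Schur complement of this kind is also the identifiability certificate of Wu (2026).

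The next two assumptions are needed for the error bounds, but not for the sum rule.

*Assumption 1.* The data satisfy (1) with $x_1=0$, and $A_K$ has spectral radius less than one.

We then set $R=\max_{|z|=1}\|(zI-A_K)^{-1}\|$ and let $\ell$ be the least positive integer with $\|A_K^\ell\|\le1/2$.

*Assumption 2.* For some $L\ge1$, $\alpha>0$ and $\kappa\ge1$, the vectors $h_k=(d_k,d_{k-1},\dots,d_{k-L})$, with $d_j=0$ for $j\le0$, satisfy
$$\alpha I\preceq \mathcal H\mathcal H^T\preceq\kappa\alpha I,\qquad \mathcal H=[h_1\cdots h_{m-1}].$$

This is quantitative persistency of excitation. Put $\eta=\|A_K^L\|\,\|Y\|_F$. We call an order $r\ge1$ **resolved** if $\sigma_{r+1}(Y)>2\eta$. Relative to $\|Y\|_F$, this floor decays exponentially in $L$.

The first lemma is standard.

**Lemma 1.** *If $\sum_{k\ge0}\|T^kx\|^2\le M\|x\|^2$ for all $x$, then $\|T^k\|^2\le M(1-1/M)^k$.*

*Proof.* The matrix $Q=\sum_k(T^k)^TT^k$ satisfies $I\preceq Q\preceq MI$ and $T^TQT=Q-I\preceq(1-1/M)Q$. ∎

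By Parseval's identity, the lemma applies to $A_K$ with $M=R^2$. Hence $\ell\le\lceil R^2\log 4R^2\rceil$.

**Lemma 2.** *Under Assumption 1, for all $j\geq 1$,*
$$\sigma_{j+q}(\Omega)\le\sigma_j(Y),\qquad \sigma_{j+q\ell}(Y)\le\tfrac12\sigma_j(Y). \tag{5}$$
*If Assumption 2 also holds, then $\mathcal I(\gamma)\le q\log2\kappa+\log7\kappa$ for every $\gamma>\eta^2$.*

*Proof.* The matrix $\Omega$ is $X$ with $q$ rows added, and $XX^T\preceq YY^T$ because $x_1=0$. This gives the first inequality in (5).

Let $C_i=[B\ A_KB\cdots A_K^{i-1}B]$ and put $x_j=0$ for $j\le1$. Then
$$x_k=C_i(d_{k-1},\dots,d_{k-i})+A_K^ix_{k-i}. \tag{6}$$
For $i=\ell$, this writes $Y$ as a matrix of rank at most $q\ell$ plus $A_K^\ell$ times a column shift of $Y$. The second inequality follows.

For $i=L$, equation (6) gives
$$X=[0\ \ C_L]\mathcal H+X',\qquad Y=[C_L\ \ 0]\mathcal H+Y',\qquad D=[I\ \ 0]\mathcal H, \tag{7}$$
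with $\|X'\|_F,\|Y'\|_F\le\eta$. Hence, for all vectors $f$ and $g$,
$$\tfrac\alpha2\big(\|C_L^Tf\|^2+\|g\|^2\big)\le\|X^Tf+D^Tg\|^2+\gamma\|f\|^2 .$$
Minimizing the right side over $f$ shows that $\Sigma(\gamma)\succeq\frac\alpha2I$. Since $DD^T\preceq\kappa\alpha I$, the first term of (4) is at most $q\log2\kappa$.

Taking $g=0$ shows that $XX^T+\gamma I\succeq\frac\alpha2C_LC_L^T$. By (6), $x_m=C_Lh+x'$ with $\|h\|^2\le\|h_{m-1}\|^2\le\kappa\alpha$ and $\|x'\|\le\eta$. The second term of (4) is therefore at most $\log(1+(\sqrt{2\kappa}+1)^2)\le\log7\kappa$. ∎

### 3.2 A Sum Rule for Truncation

We say that a pair $(s,r)$ **has tolerance** $\tau$ if
$$\sigma_{s+1}(\Omega)\le\tau,\qquad \sigma_{r+1}(Y)\le\tau\le2\sigma_r(Y).$$
This covers cutting both SVDs at the threshold $\tau$, and also any milder truncation of $\Omega$.

**Theorem 3 (sum rule).** *Let the data satisfy (1), with arbitrary $A$, $B$, $K$, input and initial state. Let $0<\gamma_0\le\tau_0^2$, with $\tau_0>0$, and put $\mathcal B=\mathcal I(\gamma_0)+\gamma_0/\tau_0^2$. There is a function $\delta\ge0$ on $[\tau_0,\infty)$ with*
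$$\int_{\tau_0}^\infty\delta(\tau)\,\frac{d\tau}\tau\le17a^2\mathcal B \tag{8}$$
*and the following property. For each pair $(s,r)$ with tolerance $\tau\ge\tau_0$, there is a quadratic form $W$ on the range of $U_r$, with $0\le W(x)\le4\|x\|^2$, such that the model step $x^+=U_r\tilde A_KU_r^Tx$ satisfies*
$$\|A_Kx-x^+\|^2\le2a^2\big(W(x)-W(x^+)+\delta(\tau)\|x\|^2\big) \tag{9}$$
*for all $x$ in that range.*

*Proof. Step 1: one tolerance.* Put $t=\tau^2$, fix $\gamma\in(0,t]$, and set
$$S=YY^T,\quad Q=\Omega\Omega^T+\|E\|^2\gamma I,\quad \mu=t+a^2\gamma,\quad W(x)=\mu\,x^T(S+a^2\gamma I)^{-1}x .$$
We follow one model step through the vectors
$$v=Ex,\qquad w=\hat\Pi_sv,\qquad y=\Theta w,\qquad x^+=\Pi_ry.$$

For positive definite $P_1,P_2$, the relations $TP_1T^T\preceq P_2$ and $T^TP_2^{-1}T\preceq P_1^{-1}$ are equivalent, since both say that $\|P_2^{-1/2}TP_1^{1/2}\|\le1$. From $\Omega(I-D^\dagger D)=EX(I-D^\dagger D)$ we get $E(Z+\gamma I)E^T\preceq Q$. From $Y=\Theta\Omega$ we get $\Theta Q\Theta^T\preceq S+a^2\gamma I$. Thus
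$$v^TQ^{-1}v\le x^T(Z+\gamma I)^{-1}x,\qquad W(y)\le\mu\,w^TQ^{-1}w .$$
The projector $\hat\Pi_s$ commutes with $Q$, and $Q\preceq\mu I$ on its kernel. The same holds for $\Pi_r$ and $S+a^2\gamma I$. Therefore
$$\mu\,w^TQ^{-1}w+\|v-w\|^2\le\mu\,v^TQ^{-1}v,\qquad W(x^+)+\|y-x^+\|^2\le W(y).$$
Chaining these four inequalities gives
$$\|v-w\|^2+\|y-x^+\|^2+W(x^+)\le\mu\,x^T(Z+\gamma I)^{-1}x. \tag{10}$$

Let $\Gamma_\gamma=(Z+\gamma I)^{-1}-(H+\gamma I)^{-1}\succeq0$. Since $S\preceq H$,
$$(Z+\gamma I)^{-1}\preceq(S+\gamma I)^{-1}+\Gamma_\gamma .$$
Every eigenvalue $\lambda$ of $S$ on the range of $U_r$ is at least $t/4$, so
$$\frac\mu{\lambda+a^2\gamma}\le4,\qquad \frac\mu{\lambda+\gamma}-\frac\mu{\lambda+a^2\gamma}\le\frac{16a^2\gamma}t .$$
The first inequality is the claimed bound on $W$. Let $\chi_t$ be the indicator function of $[t/4,\infty)$. As $\mu\le2a^2t$, the right side of (10) is at most $W(x)+\delta_{t,\gamma}\|x\|^2$, where
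$$\delta_{t,\gamma}=2a^2t\operatorname{tr}\big(\Gamma_\gamma\chi_t(S)\big)+16a^2\gamma/t. \tag{11}$$
Finally, $A_Kx-x^+=\Theta(v-w)+(y-x^+)$. The Cauchy–Schwarz inequality now gives (9) with $\delta_{t,\gamma}$ in place of $\delta(\tau)$.

*Step 2: an interval of tolerances.* We claim that, for $\gamma<\gamma'\le\infty$,
$$\int_\gamma^{\gamma'}\operatorname{tr}\big(\Gamma_\gamma\chi_t(S)\big)\,dt\le5\big(e^{\mathcal I(\gamma)-\mathcal I(\gamma')}-1\big). \tag{12}$$
By monotone convergence we may take $\gamma'$ finite. For $\lambda\ge0$,
$$\int_\gamma^{\gamma'}\chi_t(\lambda)\,dt\le\min(4\lambda,\gamma'-\gamma)\le5g(\lambda),\qquad g(\lambda)=\Big(\frac1{\lambda+\gamma}+\frac1{\gamma'-\gamma}\Big)^{-1}.$$
Inversion reverses the matrix order, so $g(S)\preceq g(H)$. The integral in (12) is thus at most $5\operatorname{tr}(\Gamma_\gamma g(H))$.

Put $\Xi=(H-Z)^{1/2}$ and $N_\gamma=I-\Xi(H+\gamma I)^{-1}\Xi\succ0$. Then $\det N_\gamma=e^{-\mathcal I(\gamma)}$, and the Woodbury identity gives
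$$\Gamma_\gamma=(H+\gamma I)^{-1}\Xi N_\gamma^{-1}\Xi(H+\gamma I)^{-1}.$$
Since $(H+\gamma I)^{-2}g(H)=(H+\gamma I)^{-1}-(H+\gamma'I)^{-1}$, we obtain
$$\operatorname{tr}(\Gamma_\gamma g(H))=\operatorname{tr}\big(N_\gamma^{-1}(N_{\gamma'}-N_\gamma)\big).$$
The eigenvalues $\nu_i$ of the last product are nonnegative. Hence
$$\sum_i\nu_i\le\prod_i(1+\nu_i)-1=\frac{\det N_{\gamma'}}{\det N_\gamma}-1,$$
which proves (12).

*Step 3: all tolerances.* Choose $\gamma_0<\gamma_1<\dots<\gamma_p<\gamma_{p+1}=\infty$ so that $\mathcal I$ drops by exactly one on each bounded interval and by at most one on the last. Then $p\le\mathcal I(\gamma_0)$. For $t=\tau^2\in[\gamma_j,\gamma_{j+1})$, define $\delta(\tau)=\delta_{t,\gamma_j}$.

We integrate (11) against $dt/t$ over $t\ge\tau_0^2$. By (12) and the bound $e^b-1\le(e-1)b$ on $[0,1]$, the first term contributes at most $10(e-1)a^2\mathcal I(\gamma_0)$. The second contributes at most $16a^2(\gamma_0/\tau_0^2+p)$. The total is at most $34a^2\mathcal B$, and $dt/t=2\,d\tau/\tau$. ∎

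Inequality (9) is a dissipation inequality in the sense of Willems (1972). Up to the defect $\delta$, the model can depart from the true dynamics only by spending a bounded storage $W$. Bound (8) resembles the Szegő–Verblunsky identity, which expresses a sum over reflection coefficients as an entropy (Simon, 2005).

The first consequence concerns spurious growing modes. It needs neither stability nor excitation.

**Corollary 4.** *Take $K=0$ in Theorem 3.*

*(a) Let $\varrho(\tau)$ be the largest residual $\|A\phi-\lambda\phi\|$ of a unit DMD mode with eigenvalue $|\lambda|\ge1$, over all pairs with tolerance $\tau$. Put $\varrho(\tau)=0$ if there is no such mode. Then*
$$\int_{\tau_0}^\infty\varrho(\tau)^2\,\frac{d\tau}\tau\le34a^4\mathcal B .$$

*(b) Suppose that $A$ has no eigenvalue on the unit circle, and let $R=\max_{|z|=1}\|(zI-A)^{-1}\|$. The tolerances $\tau\ge\tau_0$ at which some $\tilde A$ has more eigenvalues in $|z|\ge1$ than $A$ form a set of $d\tau/\tau$-measure at most $34a^4R^2\mathcal B$.*

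*Proof.* Inequality (9) extends to complex vectors by adding real and imaginary parts. If $x^+=\lambda x$ with $|\lambda|\ge1$, then $W(x^+)\ge W(x)$. So $\varrho^2\le2a^2\delta$, which proves (a).

For (b), it suffices by (8) to rule out extra eigenvalues when $2a^2R^2\delta(\tau)<1$. In that case $\varrho(\tau)<1/R$, so $\tilde A$ has no eigenvalue on the circle. Suppose that its unstable subspace has larger dimension than that of $A$. Its image under $U_r$ then contains a vector $y_0\ne0$ of the stable subspace of $A$.

Extend $y_0$ backward by the model, within that unstable subspace, and forward by $A$. This gives a square-summable sequence $(y_k)_{k\in\mathbb Z}$. Parseval's identity and (9), summed over $k<0$, yield
$$\sum_k\|y_k\|^2\le R^2\sum_k\|Ay_k-y_{k+1}\|^2\le2a^2R^2\delta(\tau)\sum_k\|y_k\|^2,$$
a contradiction. ∎

### 3.3 Error Bounds for the DMDc Model

Under Assumption 1, let $P=\sum_{k\ge0}A_K^kBB^T(A_K^k)^T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put
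$$\mathcal T_r=\Big(\sum_{j>r}\lambda_j\Big)^{1/2}.$$
The impulse response of any linear model of order $r$ lies in an $r$-dimensional subspace. Hence every such model, however it is constructed, has $H_2$ error at least $\mathcal T_r$.

We write $\|\cdot\|_1$ for the sum of the norms of the impulse response coefficients. This dominates both the $H_\infty$ norm and the peak-to-peak gain. Below, $C$ and $c$ denote positive constants that depend only on $a$ and $R$.

**Theorem 5 (main result).** *Under Assumptions 1 and 2, there is a set $\mathcal E$ of orders with*
$$|\mathcal E|\le200\,a^4R^2\ell\;q^2\log5\kappa \tag{13}$$
*such that the following hold for every resolved $r\notin\mathcal E$ and every $s\ge r+q$.*

*(i) With $M=18a^2R^2$, we have $\sum_{k\ge0}\|\tilde A_K^k\xi\|^2\le M\|\xi\|^2$ for all $\xi$. In particular, $\|\tilde A_K^k\|\le\sqrt M\rho^k$ with $\rho=\sqrt{1-1/M}$.*

*(ii) $\|G-\tilde G\|_{H_2}\le C\sqrt\kappa\,\mathcal T_r$.*

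*(iii) $\|G-\tilde G\|_1\le C\vartheta_r$, where $\vartheta_r=\sqrt{\kappa(L+1)}\,\mathcal T_r$. If the trajectory is continued in any way with $\|d_k\|\le\bar d$ for all $k\ge1$, then*
$$\|e_k\|\le C\rho^{k-m}\|e_m\|+C\vartheta_r\bar d,\qquad k\ge m .$$

*Proof. Step 1: counting.* This step and the next use only Assumption 1. Fix $\tau_0$ and $\gamma_0$ as in Theorem 3, and consider the orders with $\sigma_r(Y)\ge\tau_0$. By (5), a pair with $s\ge r+q$ has tolerance $\tau$ for every $\tau$ in
$$\mathcal J_r=[\sigma_r(Y),2\sigma_r(Y)).$$
Let $\mathcal E$ consist of those orders for which $\delta>1/(4a^2R^2)$ on all of $\mathcal J_r$.

Each $\mathcal J_r$ has $d\tau/\tau$-measure $\log2$. By (5), no point lies in more than $q\ell$ of these intervals. Thus (8) gives
$$|\mathcal E|\le\frac{4a^2R^2}{\log2}\,q\ell\cdot17a^2\mathcal B\le100\,a^4R^2\ell q\,\mathcal B. \tag{14}$$

*Step 2: stability.* If $\sigma_r(Y)\ge\tau_0$ and $r\notin\mathcal E$, then (9) holds with $\delta\le1/(4a^2R^2)$. Put $y_k=U_r\tilde A_K^k\xi$ and $f_k=y_{k+1}-A_Ky_k$. Summing (9) gives
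$$\sum_{k<N}\|f_k\|^2\le8a^2\|\xi\|^2+\frac1{2R^2}\sum_{k<N}\|y_k\|^2 .$$
The vectors $y_0,\dots,y_N$ are the first terms of the convolution of $(A_K^k)_{k\ge0}$ with $(y_0,f_0,\dots,f_{N-1})$. This convolution has norm $R$ on square-summable sequences. Hence
$$\sum_{k\le N}\|y_k\|^2\le9a^2R^2\|\xi\|^2+\frac12\sum_{k\le N}\|y_k\|^2 .$$
Letting $N\to\infty$ and using Lemma 1 proves (i) for these orders.

*Step 3: excitation.* We may assume that some order is resolved. Let $\tau_0$ be the least $\sigma_r(Y)$ over resolved $r$, and let $\gamma_0=\tau_0^2/4>\eta^2$. Lemma 2 gives
$$\mathcal B\le q\log2\kappa+\log7\kappa+\tfrac14\le2q\log5\kappa,$$
so (14) implies (13).

*Step 4: the one-step error.* Put $\Delta=\Theta-\Pi_r\hat\Theta$. Along any trajectory of the plant, define
$$\omega_k=\Delta\begin{bmatrix}x_k\\u_k\end{bmatrix}=\Delta_1x_k+\Delta_2d_k,\qquad \Delta_1=\Delta E,\quad\Delta_2=\Delta\begin{bmatrix}0\\I\end{bmatrix}.$$
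Here $\|\Delta_1\|\le2a$. Let $\Phi=\Delta_1G+\Delta_2$ be the transfer function from $d$ to $\omega$.

Let $\hat{\mathcal T}=\|(I-\Pi_r)Y\|_F$. Since $r$ is resolved, $\eta<\hat{\mathcal T}/2$ and $\|A_K^L\|<1/2$. The identity
$$\Delta\Omega=(I-\Pi_r)Y+\Pi_r\Theta(I-\hat\Pi_s)\Omega$$
and (5) give $\|\Delta\Omega\|_F\le2a\hat{\mathcal T}$.

Split the impulse response of $\Phi$ into the blocks $\Phi_0=[\Delta_2\ \ \Delta_1C_L]$ and $\Phi_i=\Delta_1A_K^{iL}C_L$ for $i\ge1$. By (7),
$$\Phi_0\mathcal H=\Delta\Omega-\Delta_1X',\qquad \sqrt\alpha\,\|C_L\|_F\le\|X\|_F+\eta\le\tfrac32\|Y\|_F .$$
Therefore
$$\sqrt\alpha\sum_{i\ge0}\|\Phi_i\|_F\le2a\hat{\mathcal T}+2a\eta+3a\eta\sum_{i\ge1}2^{1-i}\le6a\hat{\mathcal T}.$$
The formula for $Y$ in (7), together with $C_LC_L^T\preceq P$, gives $\hat{\mathcal T}\le\sqrt{\kappa\alpha}\,\mathcal T_r+\eta$. Hence $\hat{\mathcal T}\le2\sqrt{\kappa\alpha}\,\mathcal T_r$. Each block contains at most $L+1$ coefficients, so
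$$\|\Phi\|_{H_2}\le12a\sqrt\kappa\,\mathcal T_r,\qquad\|\Phi\|_1\le12a\vartheta_r. \tag{15}$$

*Step 5: propagation.* With $\bar A=\Pi_r\hat\Theta E$, the error satisfies
$$e_{k+1}=\bar Ae_k+\omega_k,\qquad\text{so}\qquad G-\tilde G=(zI-\bar A)^{-1}\Phi .$$
For $k\ge1$ we have $\bar A^k=U_r\tilde A_K^{k-1}U_r^T\bar A$, whose norm is at most $a\sqrt M\rho^{k-1}$. Parts (ii) and (iii) now follow from (15). ∎

*Remark.* Steps 4 and 5 apply at every resolved order where (i) holds. Given $M$, that condition can be checked with one $r\times r$ Lyapunov equation. The numerical constant in (13) is conservative. Its significance is that the count stays fixed as the discretization is refined and the experiment is lengthened, provided $a$, $R$, $q$ and $\kappa$ stay bounded.

Uniform stability also makes the model suitable for controller design, even when $A$ is unstable. For a trajectory with $x_1=0$ and a prescribed initial impulse $u_1$, let
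$$J=\sum_{k\ge1}\big(\|x_k\|^2+\|u_k\|^2\big),$$
and let $J^\star$ be its minimum over $u_2,u_3,\dots$.

**Corollary 6.** *Let $(s,r)$ be as in Theorem 5, and suppose that $\vartheta_r\le c$. The linear-quadratic regulator gain $F$ of $(\tilde A,\tilde B)$, with identity weights, exists, and $A+BFU_r^T$ is stable. For every $u_1$, the feedback $u_k=FU_r^Tx_k$ for $k\ge2$ achieves $J\le(1+C\vartheta_r)J^\star$.*

*Proof.* By (i), the gain $KU_r$ has cost at most $a^2M\|\xi\|^2$ on the model from the initial state $\xi$. So $F$ exists and does at least as well. Thus $\|F\|^2\le a^2M$, and Lemma 1 applies to $T=\tilde A+\tilde BF$ with constant $a^2M$.

Along a plant trajectory, $\xi_k=U_r^Tx_k$ and $x_k^\perp=(I-\Pi_r)x_k$ satisfy
$$x_{k+1}^\perp=(I-\Pi_r)\omega_k,\qquad \xi_{k+1}=\tilde A\xi_k+\tilde Bu_k+U_r^T(\hat Ax_k^\perp+\omega_k). \tag{16}$$

Suppose that $(A+BFU_r^T)x=zx$ with $|z|\ge1$, and put $d=(FU_r^T-K)x$. Then $x=G(z)d$, and $\omega=\Phi(z)d$ has norm at most $C\vartheta_r\|x\|$. Applying (16) to the trajectory $z^kx$ gives $\|x\|\le C\|\omega\|$. For small $c$ this forces $x=0$, which proves stability.

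Let $\tilde J^\star$ be the optimal cost of the model after the same impulse. On the closed-loop plant trajectory, (15) gives $\|\omega\|_{\ell^2}\le C\vartheta_r\sqrt J$. By (16) and the decay of $T^k$,
$$\sqrt J\le\sqrt{\tilde J^\star}+C\vartheta_r\sqrt J .$$
Next, take the optimal plant trajectory $(x^\star,u^\star)$, and drive the model under the feedback $K$ with $d=u^\star-Kx^\star$. Its first input is again $u_1$, and (iii) gives $\sqrt{\tilde J^\star}\le(1+C\vartheta_r)\sqrt{J^\star}$. The two inequalities prove the claim. ∎

We can also say what a large sample guarantees.

**Corollary 7.** *Let Assumption 1 hold. Let $d$ be a zero-mean stationary ergodic process with covariance $\Sigma_0$, whose one-step linear prediction error has covariance $\Sigma_\infty\succ0$. Consider the orders up to the rank of the stationary state covariance. Almost surely, for all large $m$, the number of these orders at which (i) fails for some $s\ge r+q$ is at most*
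$$100\,a^4R^2\ell q\,\log\frac{\det\Sigma_0}{\det\Sigma_\infty}.$$
*In particular, there are eventually none if $d$ is white.*

*Proof.* By the ergodic theorem, the Gram matrices divided by $m$ converge to the stationary covariances, and $x_m/\sqrt m\to0$. The stationary state is a linear function of the past of $d$, so regression on it leaves an error covariance of at least $\Sigma_\infty$. By (4), for every $\gamma>0$,
$$\limsup_{m\to\infty}\mathcal I(m\gamma)\le\log(\det\Sigma_0/\det\Sigma_\infty).$$
Let $\lambda$ be the least positive eigenvalue of the stationary state covariance. Apply (14) and Step 2 with $\tau_0^2=m\lambda/2$ and $\gamma_0=m\gamma$. Letting $m\to\infty$ and then $\gamma\to0$ bounds the upper limit of the count. The count is an integer, so the bound holds for all large $m$. ∎

## 4. Case Study

We examine two families that can be analyzed exactly. Both have $K=0$ and $s=\operatorname{rank}\Omega$. In both, $\Omega$ has full row rank, so $\hat\Theta=\Theta$ and all error comes from the reduction to order $r$.

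The inputs are finite pulses, each followed by at least $L+1$ zeros. If a scalar pulse has generating polynomial $\psi$, then $\mathcal H\mathcal H^T$ is a Toeplitz matrix with symbol $w=|\psi(e^{i\theta})|^2$. Its eigenvalues lie between $\min w$ and $\max w$. Repeating an experiment multiplies all Gram matrices by the same number, so both examples persist for arbitrarily large $m$.

The first family shows that (13) has the right dependence on $q$ and $\kappa$. It also shows that a large sample and an exact $\hat A$ do not imply a stable $\tilde A$.

**Proposition 8.** *For all integers $q,p\ge1$, there are a plant and an experiment satisfying Assumptions 1 and 2, with $a\le8$, $R\le9$, $\ell\le2$, $\eta=0$ and $\kappa=2\cdot10^{4p}$, such that $\tilde A$ has an eigenvalue larger than $2$ at no fewer than*
$$q^2p\ \ge\ \tfrac1{12}\,q^2\log5\kappa$$
*resolved orders.*

*Proof.* For a weight $w$, let $\pi_j$ be the least value of $\frac1{2\pi}\int|f(e^{i\theta})|^2w\,d\theta$ over monic polynomials $f$ of degree $j$. We use the Bernstein–Szegő construction (Simon, 2005, Chapter 1). For $c_1,\dots,c_L\in(-1,1)$, the recursion
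$$\varphi_0=1,\qquad\varphi_j(z)=\varphi_{j-1}(z)-c_jz^j\varphi_{j-1}(1/z)$$
gives a polynomial $\varphi_L$ with no zeros in the closed unit disc. For the weight $|\varphi_L|^{-2}$, we have $\pi_j=(1-c_j^2)\pi_{j-1}$ for $j\le L$. On the circle, $|\varphi_L|$ lies between $\prod(1-|c_j|)$ and $\prod(1+|c_j|)$.

*The input.* Take $L=2qp$, and group the delays into levels $\{2\nu-1,2\nu\}$ for $1\le\nu\le qp$. Mark level $\nu$ in channel $i$ when $\nu\equiv i \pmod q$. In each channel, set $c_{2\nu-1}=\sqrt{24}/5$ at its $p$ marked levels and set all other coefficients to zero. The ratio of the extreme values of $|\varphi_L|^{-2}$ is at most $10^{4p}$.

Truncate the power series of $1/\varphi_L$ to a polynomial $\psi$ with $0.9\le|\psi\varphi_L|^2\le1.1$ on the circle. Then rescale it so that $\min|\psi|=1$ there. For the weight $|\psi|^2$, the numbers $\beta_\nu=(\pi_{2\nu-2}/\pi_{2\nu-1})^{1/2}$ lie in $[4.5,5.6]$ at marked levels and are below $1.2$ elsewhere. Apply these pulses to the channels one after another. Assumption 2 holds with $\alpha=1$ and the stated $\kappa$.

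*The plant.* In each channel, orthonormalize the sequences $(u_{k-1})_k,\dots,(u_{k-L})_k$ in this order, obtaining $\zeta^1,\dots,\zeta^L$. Then $\zeta_k^j$ equals $\pi_{j-1}^{-1/2}u_{k-j}$ plus a combination of shorter delays. These sequences are therefore the states of a linear system with a strictly lower triangular state matrix. Its diagonal block at level $\nu$ is $\begin{bmatrix}0&0\\\beta_\nu&0\end{bmatrix}$. In the coordinates $(\zeta^{2\nu-1}\pm\zeta^{2\nu})/\sqrt2$, this block becomes
$$\frac{\beta_\nu}2\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.$$
Multiply these two coordinates by $\varepsilon^\nu(1,\frac12)$ at marked levels and by $\varepsilon^\nu(\frac34,\frac34)$ elsewhere. The scaled coordinates of all channels form the state $x$.

We have $A^L=0$, and $YY^T$ is diagonal with the squared scale factors as entries. So $\eta=0$ and every $r<n$ is resolved. As $\varepsilon\to0$, $B$ tends to zero and $A$ tends to a block diagonal matrix $A_0$ with $A_0^2=0$ and $\|A_0\|\le7$. The bounds on $a$, $R$ and $\ell$ follow for small $\varepsilon<1/2$.

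*The unstable orders.* Let $r=2q(\nu-1)+j$ with $1\le j\le2q-1$. In the channel marked at level $\nu$, the projector $\Pi_r$ keeps the first coordinate of that level. It removes the second coordinate and all deeper levels. That first coordinate vector is therefore an eigenvector of $\Pi_rA$, with eigenvalue $\beta_\nu/2>2$. There are $(2q-1)qp\ge q^2p$ such orders, and $\log5\kappa\le12p$. ∎

Lu et al. (2020) contrast their bound with the $H_\infty$ bound of balanced truncation. The second family shows that some growing factor is unavoidable in Theorem 5(iii), even after a bounded number of orders is excluded. The mechanism is the growth of orthogonal polynomials known from Steklov's problem (Rakhmanov, 1979).

**Proposition 9.** *For each $n\ge2$, there are a single-input plant of order $n$, with $a=1$ and $\|A\|\le1/2$, and an experiment with $L=n$, $\kappa=3$ and $\eta=0$, such that*
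$$\|G-\tilde G\|_{H_\infty}\ge\frac{\log n}{64}\,\mathcal T_r\qquad\text{for all } n-\sqrt n\le r<n .$$
*At each of these orders, another model has $H_\infty$ error exactly $\mathcal T_r$.*

*Proof.* The partial sums of $\sum_j\sin(j\theta)/j$ are bounded by $2$ in absolute value. Hence
$$w(\theta)=1-\frac14\sin n\theta\sum_{j=1}^{n-1}\frac{\sin j\theta}j$$
lies in $[\frac12,\frac32]$. By the Fejér–Riesz theorem, $w$ is the symbol of a real finite pulse. Its $n\times n$ Toeplitz matrix, indexed from $0$, is $T=I-N$. Here $\|N\|\le1/2$, the diagonal of $N$ vanishes, and its entry at lag $i$ is $1/(16(n-i))>0$ for $1\le i<n$.

Take $x_k=\Lambda(u_{k-1},\dots,u_{k-n})$ with $\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$ and $\varepsilon\le1/2$. Then $\|A\|=\varepsilon$, $A^n=0$, $P=\Lambda^2$ and $YY^T=\Lambda T\Lambda$. Keeping the first $r$ coordinates gives a model with $H_\infty$ error $\mathcal T_r=\varepsilon^r(1+o(1))$ as $\varepsilon\to0$.

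Let $f$ be the $(r+1)$st left singular vector of $Y$. Its squared singular value $\lambda$ lies in $[\frac12\varepsilon^{2r},\frac32\varepsilon^{2r}]$. The vector $g=\varepsilon^{-r}\Lambda f$ satisfies
$$\tfrac12\le g^TTg\le\tfrac32,\qquad (Tg)_j=\lambda\varepsilon^{-2j}g_j .$$
So $g$ stays bounded, $g_j\to0$ for $j>r$, and $(Tg)_j\to0$ for $j<r$.

Let $T_r=I-N_r$ be the leading block of $T$ of size $r+1$, and let $v$ be its last coordinate vector. Every limit point of $g$ has the form $(bT_r^{-1}v,0)$. Since $v^TT_r^{-1}v\le2$, we have $|b|\ge1/2$. The Neumann series gives $T_r^{-1}\ge I+N_r$ entrywise, so
$$\liminf_{\varepsilon\to0}|\mathbf 1^Tg|\ge\frac12\Big(1+\frac1{16}\sum_{j=n-r}^{n-1}\frac1j\Big)\ge\frac12+\frac{\log n}{64}.$$
Finally, $f^T\tilde G=0$ and $f^TG(1)=\varepsilon^r\mathbf 1^Tg$. A sufficiently small $\varepsilon$ gives the claim for all the stated orders at once. ∎

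## 5. Conclusions and Future Work

The spurious instability of DMDc, integrated over all truncation tolerances, is bounded by a log-determinant of the data. For noise-free, persistently excited experiments from rest on a stable or stabilized linear plant, this leaves $O(q^2\log5\kappa)$ exceptional resolved orders, and that count is sharp up to a constant. At every other resolved order, with $s\ge r+q$, the unmodified algorithm is uniformly stable under the feedback of the experiment and is quasi-optimal in $H_2$. Once the error is small, it also yields a stabilizing regulator with nearly optimal impulse cost.

We have not optimized the dependence on $a$ and $R$. The best factor in the $H_\infty$ bound lies between the orders $\log L$ and $\sqrt L$ and remains undetermined. Noisy data and constrained predictive control are not covered here.

## References

Al-Saggaf, U.M. and Franklin, G.F. (1987). An error bound for a discrete reduced order model of a linear multivariable system. *IEEE Trans. Automat. Control*, 32, 815–819.

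Conradie, G., Boullé, N., Loiseau, J.-C., Brunton, S.L. and Colbrook, M.J. (2026). Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091.

Drmač, Z., Mezić, I. and Mohr, R. (2018). Data driven modal decompositions: analysis and enhancements. *SIAM J. Sci. Comput.*, 40, A2253–A2285.

Duintjer Tebbens, J. and Meurant, G. (2012). Any Ritz value behavior is possible for Arnoldi and for GMRES. *SIAM J. Matrix Anal. Appl.*, 33, 958–978.

Embree, M. (2019). Unstable modes in projection-based reduced-order models: how many can there be, and what do they tell you? *Systems Control Lett.*, 124, 49–59.

Haseli, M., Cortés, J. and Burdick, J.W. (2026). Control forward-backward consistency: quantifying the accuracy of Koopman control family models. arXiv:2603.27548.

Lu, Q., Shin, S. and Zavala, V.M. (2020). Characterizing the predictive accuracy of dynamic mode decomposition for data-driven control. arXiv:2003.01028.

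Moore, B.C. (1981). Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control*, 26, 17–32.

Mullis, C.T. and Roberts, R.A. (1976). The use of second-order information in the approximation of discrete-time linear systems. *IEEE Trans. Acoust. Speech Signal Process.*, 24, 226–238.

Pernebo, L. and Silverman, L.M. (1982). Model reduction via balanced state space representations. *IEEE Trans. Automat. Control*, 27, 382–387.

Proctor, J.L., Brunton, S.L. and Kutz, J.N. (2016). Dynamic mode decomposition with control. *SIAM J. Appl. Dyn. Syst.*, 15, 142–161.

Rakhmanov, E.A. (1979). On Steklov's conjecture in the theory of orthogonal polynomials. *Mat. Sb.*, 108, 581–608.

Redmann, M. and Pontes Duff, I. (2021). Full state approximation by Galerkin projection reduced order models for stochastic and bilinear systems. arXiv:2102.07534.

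Schmid, P.J. (2010). Dynamic mode decomposition of numerical and experimental data. *J. Fluid Mech.*, 656, 5–28.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Söderström, T. and Stoica, P. (1981). On the stability of dynamic models obtained by least-squares identification. *IEEE Trans. Automat. Control*, 26, 575–577.

Werner, S.W.R. and Peherstorfer, B. (2022). On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.

Willems, J.C. (1972). Dissipative dynamical systems, part I: general theory. *Arch. Rational Mech. Anal.*, 45, 321–351.

Wu, Y. (2026). Control-channel informativity for Koopman EDMDc under behavior-policy data. arXiv:2605.17966.
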